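# Reconciling Conflicting Experiments in Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted causal structure learning, $k$ single-vertex experiments are run in parallel, and their outcomes are assumed to describe one DAG. We ask what can be inferred when they do not, because some experiments failed or because the specimens differ. We show that the DAGs of a Markov equivalence class, described by their outcomes, are exactly the integer flows of a network. It follows that a list of outcomes can be explained by $q$ DAGs if and only if no $q+1$ of them conflict pairwise. The $q$ DAGs that explain the most outcomes are found by minimum-cost flow. We also prove that, under the uniform prior, the outcomes form a determinantal point process, which gives the exact posterior under random failures. Our algorithms run in polynomial time with no bound on the degree, the clique size, or the number of failures. The same tasks are NP-hard for experiments of size two.

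## 1 Introduction

Observational data generally determine a causal directed acyclic graph (DAG) only up to Markov equivalence. The remaining edge directions have to be learned by intervening on the system.

Ghassami et al. (2018) studied how to spend a budget of $k$ non-adaptive experiments, each on one variable. They showed that an edge oriented by several experiments is already oriented by one of them. Hence the average number of oriented edges is submodular, and a greedy design is a $(1-\frac1e)$-approximation. An advantage of their setting is that the experiments can be run at the same time on different cells, provided that all cells share one network.

Experiments that are run separately can disagree. A perturbation may fail, or two cells may be wired differently. Then no DAG need fit all the outcomes, which raises three questions:

1. Which DAG, or which $q$ DAGs, agree with the most outcomes?
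2. How many DAGs are needed to explain all outcomes, and what proves that fewer will not do?
3. If experiments fail at random, what is the posterior over the equivalence class?

Conflicting constraints have been handled with answer set programming and satisfiability solvers (Hyttinen et al., 2014; Triantafillou & Tsamardinos, 2015). Those methods cover more general models but have no polynomial time bound. Zhou et al. (2024) track a posterior for the outcome of each experiment separately.

When the outcomes agree, the DAGs that fit them can be counted and sampled in polynomial time (Wienöbst et al., 2023). Applying this to every possible set of failed experiments takes $2^k$ calls. Counting under arbitrary prescribed edge directions is #P-hard (Wienöbst et al., 2023), and the algorithm of Sharma (2023) is factorial in the number of constrained vertices of a clique. We know of no earlier polynomial-time answer to any of the three questions.

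**Contributions.** We answer all three for every essential graph on $n$ vertices.

- We identify collections of $q$ equivalent DAGs with integer flows (Theorem 1). The first question becomes a minimum-cost flow problem on $O(n+k)$ nodes (Theorem 2).
- We prove that the number of DAGs needed equals the largest number of pairwise conflicting outcomes (Theorem 3).
- We prove that the joint probability of any $k$ outcomes is an explicit $k\times k$ determinant (Theorem 4). This gives exact posterior inference and sampling.
- We extend the greedy guarantee to designs that must tolerate arbitrary failures (Theorem 5).
- We show that all three questions are NP-hard for experiments of size two (Theorem 6).

Several ingredients come from earlier work. Our flow conservation law restates the invariance of the standard imset (Studený, 2005). Its linear map and integer fibers were studied by Cussens et al. (2017) and Johnson & Semnani (2025). What we add is the decomposition of $q$-fold flows, the structure of the cuts, and the reduction to polynomial size.

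On a complete graph, Theorems 2 and 3 reduce to results on chains in a poset (Dilworth, 1950; Frank, 1980), and Theorem 4 to a result of Borodin (2008) on loop-free Markov chains. Reading joint probabilities off an inverse matrix follows Kenyon's (1997) treatment of dimers.

## 2 Problem Description

We keep the assumptions of Ghassami et al. (2018): the system is causally sufficient, and its essential graph is known. Let $\mathcal G$ be the Markov equivalence class. We call its DAGs *members*.

Let $H=(V,E)$ be the undirected part of the essential graph. It is chordal, and the members correspond to the acyclic orientations of $H$ in which every parent set is a clique (Andersson et al., 1997). Parents and neighborhoods always refer to $H$. The empty set counts as a clique. We write $N(X)$ for the set of vertices outside $X$ that have a neighbor in $X$, and $P+v$ for $P\cup\{v\}$.

The components of $H$ are oriented independently, so each of the three questions splits over components. **In Section 3 we take $H$ to be connected.**

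An experiment on $v$ reveals the directions of the edges at $v$, that is, the parent set $\mathit{Pa}(v)$.

**Definition 1.** An *outcome* is a pair $o=(v,P)$, where $P\subseteq N(v)$ is a clique. It *holds* in a member $G$ if $\mathit{Pa}_G(v)=P$. We set $\chi_G(o)=1$ in that case, and $\chi_G(o)=0$ otherwise. Two outcomes *conflict* if no member satisfies both.

These pairs are exactly the possible results of an experiment (AhmadiTeshnizi et al., 2020). A result of any other form is a certain failure and can be discarded.

We are given reported outcomes $o_1,\dots,o_k$, called *reports*, with rational weights $a_i\ge0$. Identical reports are merged and their weights added. The first question is

$$
\max_{G_1,\dots,G_q\in\mathcal G}\ \sum_{i=1}^k a_i\,\mathbf 1\big[o_i\text{ holds in some }G_j\big]. \tag{1}
$$

We may assume $q\le k$. For $q=1$ and unit weights, solving (1) gives the smallest number of reports that must be false.

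## 3 Proposed Approach

We first describe outcomes through the set of vertices that lie downstream of the target.

**Definition 2.** A *branch* is a nonempty connected set $X\subseteq V$ such that $N(X)$ is a clique. We put $F(X)=\{v\in X: N(X)\subseteq N(v)\}$. A branch is *closed* in $G$ if no arrow leaves it. An orientation of the edges touching $X$ is *admissible at $X$* if it is acyclic, no arrow leaves $X$, and the parent set of each vertex of $X$ is a clique.

For a clique $S$, every component $X$ of $H-S$ is a branch. We call it a *full component of $S$* if $N(X)=S$. The *branch of an outcome* $(v,P)$ is the component $X$ of $H-P$ that contains $v$. It satisfies $N(X)=P$ and $v\in F(X)$. The orientations admissible at $V$ are the members.

The next lemma is a form of the root-picking recursion of He et al. (2015).

**Lemma 1.**

(a) *An outcome $(v,P)$ with branch $X$ holds in $G$ if and only if $X$ is closed and $v$ is the source of $G[X]$. Each closed branch is the branch of exactly one outcome that holds in $G$.*

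(b) *Every branch $X$ has an admissible orientation. These orientations correspond bijectively to the choices of a vertex $v\in F(X)$, which receives the parent set $N(X)$, and of an admissible orientation at each component of $X-v$.*

The proof is in Appendix A.

### 3.1 Members as Flows

**Definition 3.** The *clique network* $\mathcal N$ has one node for each clique of $H$, and one arc $P\to P+v$ for each outcome $(v,P)$. The *supply* of a node $S$ is

$$
b(S)=c(S)-\mathbf 1[S\ne\emptyset],
$$

where $c(S)$ is the number of full components of $S$. A *$q$-flow* assigns nonnegative integers to the arcs so that outflow minus inflow equals $q\,b(S)$ at every node $S$.

For example, take the path $u-v-w$. The nodes $\emptyset$ and $\{v\}$ each supply one unit, and $\{u,v\}$ and $\{v,w\}$ each demand one. There are three $1$-flows, one for each choice of the source vertex.

**Lemma 2.** *Let $G$ be a member.*

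(a) *Let $S$ be a nonempty clique whose last vertex in $G$ is $s$. A full component of $S$ is closed if and only if it contains no parent of $s$.*

(b) *The vector $\chi_G$ is a $1$-flow.*

The proof is in Appendix B. The converse of part (b) is the basis of our algorithm.

**Theorem 1.** *The $q$-flows are exactly the sums $\chi_{G_1}+\dots+\chi_{G_q}$ with $G_1,\dots,G_q\in\mathcal G$.*

*Proof.* Each such sum is a $q$-flow by Lemma 2(b). For the converse, let $x$ be a $q$-flow. Fix a branch $Y\neq V$ and put $S=N(Y)$, which is nonempty. We claim that

$$
\sum_{v\in F(Y)}x(v,S)\;=\sum_{\substack{(v,P):\ v\in S\subseteq P+v\\ P\cap Y=\emptyset}}x(v,P). \tag{2}
$$

Let $U'$ be the family of cliques containing $S$, and let $U$ consist of those that also meet $Y$. The arcs entering $U'$ are the outcomes $(v,P)$ with $v\in S\subseteq P+v$. The arcs entering $U$ are of two kinds:

- If $v\in S$, they are the arcs entering $U'$ for which $P$ meets $Y$.
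- If $v\notin S$, then $S\subseteq P$, so $P$ misses $Y$ and $v\in Y$. This forces $P\subseteq N(Y)=S$. These are therefore the arcs $(v,S)$ with $v\in F(Y)$.

Thus the left side of (2) minus the right side is the inflow to $U$ minus the inflow to $U'$. No arc leaves either family, so this difference is $q(b(U')-b(U))$. For $x=\chi_G$, equation (2) is Lemma 2(a). Hence $b(U')=b(U)$, which proves the claim.

Suppose $q\ge1$. The outflow of $\emptyset$ is $q$, so some outcome with branch $V$ has positive flow. Choose it.

Whenever an outcome $(v,P)$ with branch $X$ has been chosen, consider each component $Y$ of $X-v$. We have $v\in N(Y)\subseteq P+v$ and $P\cap Y=\emptyset$, so the right side of (2) is positive. We can therefore choose an outcome with branch $Y$ and positive flow, and continue.

By Lemma 1(b), the chosen outcomes are those of a member $G$. Then $x-\chi_G$ is a $(q-1)$-flow. Since $\mathcal N$ is acyclic, the only $0$-flow is zero, and induction completes the proof. ∎

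The network $\mathcal N$ may be exponentially large, but few of its nodes have nonzero supply. For $S\neq\emptyset$, we have $c(S)=0$ exactly when $S$ is a maximal clique, and $c(S)\ge2$ exactly when $S$ is a minimal separator. A connected chordal graph has at most $n$ maximal cliques and at most $n-1$ minimal separators, and a clique tree lists them (Blair & Peyton, 1993). Algorithm 1 keeps only these nodes, the empty set, and the ends of the reported arcs.

> **Algorithm 1: Reconciliation**
>
> **Input:** $H$, reports $o_i=(v_i,P_i)$ with weights $a_i$, and $q$.
>
> 1. Keep the nodes $\emptyset$, the maximal cliques, the minimal separators, and all $P_i$ and $P_i+v_i$. Give each kept node $S$ the supply $q\,b(S)$.
> 2. For all kept $S\subsetneq S'$, add an arc $S\to S'$ with unbounded capacity and cost $0$.
> 3. For each report, add an arc $P_i\to P_i+v_i$ with capacity $1$ and cost $-a_i$.
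> 4. Compute an integer flow of minimum cost.
> 5. Lift it to $\mathcal N$: replace each arc $S\to S'$ by a path that adds the vertices of $S'\setminus S$ one at a time.
> 6. Decompose the lifted flow as in Theorem 1.
>
> **Output:** $G_1,\dots,G_q$.

**Theorem 2.** *Algorithm 1 solves (1) in polynomial time. It uses one minimum-cost flow computation on at most $2(n+k)$ nodes.*

*Proof.* Take any $q$ members and let $x$ be the sum of their flows. Decompose $x$ into unit paths from supply nodes to demand nodes, and cut these paths at every kept node. Each piece joins two kept nodes $S\subsetneq S'$, so it can be replaced by an arc from step 2. A reported arc has both ends kept, so it forms a piece by itself. If $x(o_i)\ge1$, one unit can therefore use the arc from step 3. The resulting flow has cost equal to minus the objective in (1).

Conversely, an integer flow in the small network lifts to a $q$-flow $x$, with $x(o_i)\ge1$ whenever the $i$th arc from step 3 is used. The members obtained from $x$ then have objective at least minus the cost. So the output is optimal.

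The lifted flow has total value $qn$ over all arcs, by Theorem 1. Steps 5 and 6 use only its support and take polynomial time. ∎

### 3.2 Pairwise Conflicts Are the Only Obstruction

To answer the second question, we need to understand the cuts of $\mathcal N$.

**Lemma 3.** *Let $U$ be a nonempty family of nonempty cliques. Suppose that no arc of $\mathcal N$ leaves $U$, and that $U$ induces a weakly connected subnetwork. Then every member satisfies exactly one of the outcomes that enter $U$.*

The proof is in Appendix C.

**Theorem 3.** *Assign an integer $\ell(o)\ge0$ to each outcome, and let $q\ge1$. The following are equivalent:*

(i) *There are $q$ members, repetitions allowed, such that each outcome $o$ holds in at least $\ell(o)$ of them.*

(ii) *Every set $\mathcal K$ of pairwise conflicting outcomes satisfies $\sum_{o\in\mathcal K}\ell(o)\le q$.*

*In particular, the number of members needed to explain a list of reports equals the largest number of pairwise conflicting reports.*

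*Proof.* A member satisfies at most one outcome of $\mathcal K$, so (i) implies (ii).

Assume (ii). By Theorem 1, it suffices to find a $q$-flow $x\ge\ell$. We apply Hoffman's (1960) circulation theorem with unbounded capacities. Since the supplies sum to zero, it says that such an integer flow exists if and only if

$$
\sum_{o\text{ entering }U}\ell(o)\le -q\,b(U) \tag{3}
$$

for every node set $U$ that no arc leaves.

If $\emptyset\in U$, then $U$ contains all nodes and both sides are zero. Otherwise, both sides are additive over the weak components of $U$, and no arc leaves any of these components. So we may assume that $U$ is as in Lemma 3. That lemma shows that the entering outcomes conflict pairwise. Applied to the flow $\chi_G$, it also gives $-b(U)=1$. Thus (3) follows from (ii). ∎

For $q=1$, the theorem says that *reports that are consistent in pairs are all satisfied by one DAG*. The smallest sufficient $q$ is found by running Algorithm 1 with unit weights for $q=1,\dots,k$.

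**Corollary 1.**

(a) *The conflict graph on the outcomes is perfect. The largest number of reports satisfied by one member equals the smallest number of parts in a partition of the reports into pairwise conflicting sets.*

(b) *Let $p(o)\ge0$ be rational. There is a distribution on $\mathcal G$ under which each $o$ has probability at least $p(o)$ if and only if $p$ sums to at most $1$ on every pairwise conflicting set.*

*Proof.* The outcomes satisfied by one member form an independent set of the conflict graph. By Theorem 3, every induced subgraph therefore has chromatic number equal to its clique number. The second claim of (a) follows because complements of perfect graphs are perfect (Lovász, 1972).

In (b), necessity is immediate. For sufficiency, take a common denominator $q$, apply Theorem 3 to $\ell=qp$, and choose one of the $q$ members uniformly. ∎

Part (b) tests whether the outcome frequencies of a heterogeneous population can come from a mixture over the class.

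### 3.3 The Joint Law of the Outcomes

Now let $G$ be uniform on $\mathcal G$, as in Ghassami et al. (2018). Call a clique *ancestral* if no arrow enters it from outside.

**Theorem 4.** *Let $o_i=(v_i,P_i)$, for $1\le i\le k$, be distinct outcomes, and put $C_i=P_i+v_i$. Define*

$$
K_{ij}=\Pr(o_j)-\mathbf 1[v_j\notin C_i]\,\Pr(o_j\mid C_i\text{ is ancestral}).
$$

*Then $\Pr(o_1,\dots,o_k\text{ all hold})=\det K$. More generally, for $T=\operatorname{diag}(t_1,\dots,t_k)$,*

$$
\mathbb E\prod_{i=1}^k\big(1+t_i\chi_G(o_i)\big)=\det(I+TK). \tag{4}
$$

On the path $u-v-w$, for instance, the outcomes $(u,\{v\})$ and $(w,\{v\})$ give diagonal entries $\frac23$ and off-diagonal entries $-\frac13$. The determinant is $\frac13$, the probability that $v$ is the source.

*Proof.* Give every outcome $o$ a variable weight $w_o>0$. For a branch $X$, let $Z_X$ be the sum of $\prod_{v\in X}w_{(v,\mathit{Pa}(v))}$ over the orientations admissible at $X$. For a clique $S$, let $\pi(S)$ be the product of $Z_Y$ over the components $Y$ of $H-S$. Put $Z=Z_V=\pi(\emptyset)$. All these quantities are positive.

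Lemma 1(b) gives a recursion for $Z_X$. Multiplying it by $Z_Y$ for the other components $Y$ of $H-N(X)$ yields

$$
\pi(N(X))=\sum_{v\in F(X)}w_{(v,N(X))}\,\pi(N(X)+v). \tag{5}
$$

Define a matrix $A$ with rows indexed by branches and columns by nonempty cliques. For an outcome $o=(v,P)$ with branch $X$, set $A[X,P+v]=w_o$. For $X\ne V$, set $A[X,N(X)]=-1$. All other entries are zero.

The number of rows is $\sum_S c(S)$, and $\sum_Sb(S)=0$ by Lemma 2(b). Hence $A$ is square. Writing $e_X$ for a unit vector, equation (5) says that

$$
A\,(\pi/Z)=e_V .
$$

Fix an outcome $o=(v,P)$ with branch $X$, and put $C=P+v$. Differentiating with respect to $w_o$ gives

$$
A\,\partial_o(\pi/Z)=-\frac{\pi(C)}{Z}\,e_X .
$$

Every branch belongs to some outcome, by Lemma 1(b). So the range of $A$ contains every $e_X$, and $A$ is invertible, with

$$
A^{-1}[C',X]=\frac{\pi(C')}{\pi(C)}\big(\partial_o\log Z-\partial_o\log\pi(C')\big). \tag{6}
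$$

Since $v\in C$, the quantity $\pi(C)$ does not involve $w_o$. Jacobi's formula and (6) now give

$$
\partial_o\log|\det A|=A^{-1}[C,X]=\partial_o\log Z .
$$

This holds for every $o$. Thus $\det A$ is a nonzero constant multiple of $Z$ on the positive orthant, and hence as a polynomial.

Let $A_1$ be the value of $A$ when all weights equal $1$. At this point $\partial_{o_j}\log Z=\Pr(o_j)$. A member in which $C_i$ is ancestral consists of an arbitrary order on $C_i$ and an admissible orientation at each component of $H-C_i$. Therefore

$$
\partial_{o_j}\log\pi(C_i)=\mathbf 1[v_j\notin C_i]\,\Pr(o_j\mid C_i\text{ is ancestral}).
$$

Let $X_j$ be the branch of $o_j$. By (6), the matrix $M_{ij}=A_1^{-1}[C_i,X_j]$ equals $\Pi K\Pi^{-1}$, where $\Pi=\operatorname{diag}(\pi(C_i))$.

Finally, set $w_{o_i}=1+t_i$ and leave the other weights equal to $1$. The left side of (4) is

$$
\frac{Z}{|\mathcal G|}=\frac{\det\big(A_1+\sum_i t_i\,e_{X_i}e_{C_i}^{\top}\big)}{\det A_1}=\det(I+TM)=\det(I+TK),
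$$

by the matrix determinant lemma and because $\Pi$ commutes with $T$. Comparing the coefficients of $t_1\cdots t_k$ gives the first claim. ∎

We apply this to the third question. Suppose that experiment $i$ fails with probability $\eta_i\in(0,1)$, independently of $G$ and of the other experiments. If it fails, its report is drawn independently from a known distribution $\nu_i$, with $\nu_i(o_i)>0$. Otherwise it reports the truth. All parameters are rational. The likelihood of $G$ is

$$
\lambda\prod_i\big(1+t_i\chi_G(o_i)\big),\qquad \lambda=\prod_i\eta_i\nu_i(o_i),\qquad t_i=\frac{1-\eta_i}{\eta_i\nu_i(o_i)}.
$$

Identical reports are merged by multiplying their values of $1+t_i$.

**Corollary 2.** *The probability of the reports is $\lambda\det(I+TK)$. The posterior probability that a given set of reports is true is the corresponding principal minor of*

$$
(I+T)K(I+TK)^{-1}.
$$

*These values can be computed exactly in polynomial time. A DAG can be drawn exactly from the posterior in expected polynomial time.*

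The proof is in Appendix D. Adding an unreported outcome to the list with $t_i=0$ gives its posterior probability as well.

## 4 Fault-Tolerant Greedy Algorithm

We return to the design problem, and allow up to $f$ reports to be arbitrary. A design $\mathcal I$ is now a multiset of $k$ targets.

Call an edge $e$ *safe* for $(G,\mathcal I)$ if the following holds. For every list of reports that differs from the outcomes of $G$ in at most $f$ positions, every member whose outcomes differ from that list in at most $f$ positions orients $e$ as $G$ does. Let $\mathcal D_f(\mathcal I)$ be the expected number of safe edges for uniform $G$. Then $\mathcal D_0$ is the objective of Ghassami et al. (2018).

Let $R_G(e)$ be the set of vertices whose outcome in $G$ alone determines the direction of $e$. We use Lemma 2 of Ghassami et al. (2018), also proved by Choo & Shiragur (2023), together with the completeness of Meek's (1995) rules. They give the following fact:

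> The outcomes of $G$ on a set $S$ determine the direction of $e$ if and only if $S\cap R_G(e)\neq\emptyset$.

**Theorem 5.** *Let $r=2f+1\le k$ and $s=\lfloor k/r\rfloor$. Run the greedy algorithm on $\mathcal D_0$ for $s$ steps, and repeat each chosen experiment $r$ times. The resulting design $\hat{\mathcal I}$ satisfies*

$$
\mathcal D_f(\hat{\mathcal I})\ge\Big(1-\big(1-\tfrac rk\big)^{s}\Big)\max_{|\mathcal I|=k}\mathcal D_f(\mathcal I).
$$

*The factor is at least $1-\frac1e$ when $r$ divides $k$, and at least $\frac12$ always. With $q=1$ and unit weight per experiment, Algorithm 1 orients every safe edge correctly.*

The proof is in Appendix E. Thus no design improves on repeated greedy targets by more than a constant factor.

The experimenter can also tell which directions the received reports guarantee. To find the best member containing $u\to v$, take $q=1$ and delete from Algorithm 1 every arc $S\to S'$ with $v\in S$ and $u\in S'\setminus S$. In step 5, add $u$ first whenever it is added. The proof of Theorem 2 then applies to the flows that avoid all outcomes $(u,P)$ with $v\in P$, which are the members containing $u\to v$. If the best such member contradicts more than $f$ reports, the true direction is $v\to u$.

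## 5 Larger Experiments

An experiment on a set of vertices reveals the directions of the edges with exactly one end in that set. The restriction to single vertices turns out to be essential.

**Theorem 6.** *For experiments of size two, each of the following is NP-hard:*

- *finding a member that satisfies the most reports;*
- *deciding whether three members explain all reports;*
- *computing the probability of the reports under random failures.*

*Moreover, the number of members needed is unbounded even when no four reports conflict pairwise.*

The proof is in Appendix F.

## 6 Conclusion

We asked what parallel single-vertex experiments reveal when their outcomes disagree. The outcomes form the arcs of a flow network, so the best explanations are computable and every obstruction is a set of pairwise conflicts. Their joint law is determinantal, so the posterior is computable as well. Both kinds of tractability are lost at size two, which is a further reason to prefer single-vertex designs.

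Our results assume that the essential graph is correct, and they count errors per experiment. If errors are counted per edge, finding the best member of a complete graph is the feedback arc set problem in tournaments, which is NP-hard (Alon, 2006).

## References

AhmadiTeshnizi, A., Salehkaleybar, S., and Kiyavash, N. LazyIter: A fast algorithm for counting Markov equivalent DAGs and designing experiments. *ICML*, 2020.

Alon, N. Ranking tournaments. *SIAM Journal on Discrete Mathematics*, 2006.

Andersson, S. A., Madigan, D., and Perlman, M. D. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 1997.

Blair, J. R. S. and Peyton, B. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, 1993.

Borodin, A. Loop-free Markov chains as determinantal point processes. *Annales de l'IHP, Probabilités et Statistiques*, 2008.

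Choo, D. and Shiragur, K. Subset verification and search algorithms for causal DAGs. *AISTATS*, 2023.

Cussens, J., Haws, D., and Studený, M. Polyhedral aspects of score equivalence in Bayesian network structure learning. *Mathematical Programming*, 2017.

Dilworth, R. P. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 1950.

Frank, A. On chain and antichain families of a partially ordered set. *Journal of Combinatorial Theory B*, 1980.

Ghassami, A., Salehkaleybar, S., Kiyavash, N., and Bareinboim, E. Budgeted experiment design for causal structure learning. *ICML*, 2018.

Hauser, A. and Bühlmann, P. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 2012.

He, Y., Jia, J., and Yu, B. Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs. *JMLR*, 2015.

Hoffman, A. J. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. *Proceedings of Symposia in Applied Mathematics*, 1960.

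Hyttinen, A., Eberhardt, F., and Järvisalo, M. Constraint-based causal discovery: Conflict resolution with answer set programming. *UAI*, 2014.

Johnson, J. and Semnani, P. Characteristic imsets for cyclic linear causal models and the Chickering ideal. arXiv:2506.13407, 2025.

Kenyon, R. Local statistics of lattice dimers. *Annales de l'IHP, Probabilités et Statistiques*, 1997.

Lovász, L. Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics*, 1972.

Meek, C. Causal inference and causal explanation with background knowledge. *UAI*, 1995.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

Sharma, V. S. Counting Markov equivalent directed acyclic graphs consistent with background knowledge. *UAI*, 2023. arXiv:2206.06744.

Studený, M. *Probabilistic Conditional Independence Structures*. Springer, 2005.

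Triantafillou, S. and Tsamardinos, I. Constraint-based causal discovery from multiple interventions over overlapping variable sets. *JMLR*, 2015.

Wienöbst, M., Bannach, M., and Liśkiewicz, M. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *JMLR*, 2023.

Zhou, Z., Elahi, M. Q., and Kocaoglu, M. Sample efficient Bayesian learning of causal graphs from interventions. *NeurIPS*, 2024.

# Appendices

## A Proof of Lemma 1

A member has no v-structure in $H$. So if the first edge of an induced path points forward, the whole path is directed. Applying this to shortest paths gives:

$(*)$ If $W$ is connected and $s\in W$ has no parent in $W$, then $G[W]$ has a directed path from $s$ to each of its other vertices. In particular, $G[W]$ has a unique source.

(a) Suppose $\mathit{Pa}(v)=P$. Then $v$ has no parent in $X$, so it reaches all of $X$ by $(*)$. An arrow from $X$ to $N(X)=P$ would close a directed cycle. Hence $X$ is closed.

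Conversely, let $X$ be a closed branch with source $v$, and let $p\in N(X)$. A shortest path from $p$ to $v$ in $H[X+p]$ starts with an arrow into $X$, so it is directed. Since $v$ has no parent in $X$, this path is a single edge. Thus $\mathit{Pa}(v)=N(X)$. The outcome is unique because the source is.

(b) Every clique of a chordal graph can be placed first in an ordering in which the earlier neighbors of each vertex form a clique. Maximum cardinality search started on that clique gives such an ordering (Blair & Peyton, 1993). Doing this for $N(X)$ gives a member in which $X$ is closed, and so an admissible orientation.

Take any orientation admissible at $X$, and orient the remaining edges as in an arbitrary member. The result is acyclic, since no arrow leaves $X$. The parent sets outside $X$ are subsets of cliques. It is therefore a member in which $X$ is closed. By (a), the source $v$ of $X$ has parent set $N(X)$, so $v\in F(X)$. The neighbors of a component of $X-v$ lie in $N(X)+v$, so no arrow leaves that component. The restriction to it is thus admissible.

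Conversely, take $v\in F(X)$ and admissible orientations at the components of $X-v$. Add the arrows from $N(X)$ to $v$. No arrow leaves $X$ or any component of $X-v$, so there is no directed cycle. All parent sets in $X$ are cliques, so the result is admissible at $X$. The two constructions are inverse to each other. ∎

## B Proof of Lemma 2

(a) A full component $Y$ that contains a parent of $s$ is not closed. If it contains none, then $s$ reaches all of $Y$, by $(*)$ applied to $Y+s$. Every other vertex of $S$ is a parent of $s$. An arrow from $Y$ to $S$ would therefore close a directed cycle.

(b) By Lemma 1(a), the outflow of $\chi_G$ at $S$ is the number of closed full components of $S$. For $S=\emptyset$ this is $1=b(\emptyset)$, and there is no inflow.

Let $S\ne\emptyset$ have last vertex $s$. The only arc into $S$ that can hold in $G$ is $(s,S\setminus\{s\})$. There are two cases.

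- If $\mathit{Pa}(s)=S\setminus\{s\}$, the inflow is $1$. By (a), the outflow is $c(S)$.
- Otherwise the inflow is $0$. The set $\mathit{Pa}(s)\setminus S$ is then a nonempty clique whose vertices are adjacent to all of $S$. It lies in a single full component, so by (a) the outflow is $c(S)-1$.

In both cases, outflow minus inflow is $c(S)-1=b(S)$. ∎

## C Proof of Lemma 3

Fix a member and a topological order. Call a vertex $v$ *entering* if $\mathit{Pa}(v)\notin U$ and $\mathit{Pa}(v)+v\in U$. We must show that exactly one vertex is entering. Since no arc leaves $U$, every clique that contains a clique of $U$ is in $U$.

Let $S\in U$ have last vertex $s$. Then $S\subseteq \mathit{Pa}(s)+s$, so $\mathit{Pa}(s)+s\in U$. Define

$$
\rho(S)=\begin{cases}s&\text{if }\mathit{Pa}(s)\notin U,\\ \rho(\mathit{Pa}(s))&\text{otherwise.}\end{cases}
$$

The recursion ends because the last vertex moves earlier at each step. Every value of $\rho$ is entering, and every entering vertex $v$ equals $\rho(\mathit{Pa}(v)+v)$. It remains to show that $\rho$ is constant.

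Let $S\subseteq S'$ be in $U$. We prove $\rho(S)=\rho(S')$ by induction on the position of the last vertex $s'$ of $S'$. If $s'\in S$, the two cliques have the same last vertex, and hence the same value. Otherwise $S\subseteq\mathit{Pa}(s')$, so $\mathit{Pa}(s')\in U$. By induction, $\rho(S')=\rho(\mathit{Pa}(s'))=\rho(S)$.

Since $U$ is weakly connected, $\rho$ is constant. ∎

## D Proof of Corollary 2

The first formula is (4). For the second, let $Y=\operatorname{diag}(y_i)$. For $\chi\in\{0,1\}$, we have $(1+t\chi)(1+y\chi)=1+(t+y(1+t))\chi$. By (4), the posterior expectation of $\prod_i(1+y_i\chi_G(o_i))$ is therefore

$$
\frac{\det\big(I+TK+Y(I+T)K\big)}{\det(I+TK)}=\det\big(I+Y(I+T)K(I+TK)^{-1}\big).
$$

Comparing coefficients gives the principal minors.

*Computing $K$.* Given a set of outcomes, Algorithm 1 finds a member satisfying all of them, if one exists. The members that do so form an interventional Markov equivalence class, whose essential graph is computable in polynomial time (Hauser & Bühlmann, 2012). Such a class can be counted in polynomial time and sampled uniformly in expected polynomial time (Wienöbst et al., 2023).

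This gives $\Pr(o_j)$. If $v_j\notin C_i$, then conditional on $C_i$ being ancestral, the outcome $o_j$ is independent of the order on $C_i$. The event that $C_i$ is ancestral in a fixed order is specified by $|C_i|$ outcomes. So the conditional probability in $K_{ij}$ is a ratio of two such counts. All counts are at most $n!$, so the linear algebra takes polynomial time.

*Sampling.* Put $L=TK$, and write $L_J$ for the principal submatrix on $J$. Expand

$$
\prod_i\big(1+t_i\chi_G(o_i)\big)=\sum_{J}\ \prod_{i\in J}t_i\chi_G(o_i).
$$

By Theorem 4, the posterior is the following mixture. Choose $J$ with probability $\det L_J/\det(I+L)$. Then choose a uniform member satisfying the reports in $J$.

For index sets $J_0\subseteq J_1$, the sum of $\det L_J$ over $J_0\subseteq J\subseteq J_1$ is one determinant: that of $L_{J_1}$ with $1$ added to the diagonal entries indexed by $J_1\setminus J_0$. Hence $J$ can be drawn one index at a time, with exact conditional probabilities. ∎

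## E Proof of Theorem 5

Let $m$ be the number of targets of $\mathcal I$ in $R_G(e)$, counted with multiplicity. We first show that $e$ is safe if and only if $m\ge r$.

A member that reverses $e$ has a different outcome from $G$ at every vertex of $R_G(e)$. If $m>2f$, no list is within $f$ positions of both, so $e$ is safe.

By the fact quoted in Section 4, some member $G'$ reverses $e$ and has the same outcomes as $G$ outside $R_G(e)$. Suppose $m\le2f$. Take the list that follows $G'$ in $\min(m,f)$ of the $m$ differing positions, and follows $G$ elsewhere. It is within $f$ positions of both, so $e$ is not safe.

It follows that $\mathcal D_f(\hat{\mathcal I})=\mathcal D_0(S_s)$, where $S_j$ is the greedy set after $j$ steps.

We now adapt the argument of Nemhauser et al. (1978). Let $\mathcal I^*$ be an optimal design. Suppose an edge is safe for $(G,\mathcal I^*)$ and is not determined by $S_j$. Then it contributes to the marginal gain of at least $r$ targets of $\mathcal I^*$. Taking expectations,

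$$
\sum_{v\in\mathcal I^*}\big(\mathcal D_0(S_j+v)-\mathcal D_0(S_j)\big)\ge r\big(\mathcal D_f(\mathcal I^*)-\mathcal D_0(S_j)\big).
$$

The sum has $k$ terms, so each greedy step closes at least a fraction $r/k$ of the remaining gap. This proves the bound.

If $k=sr$, then $(1-r/k)^s\le1/e$. In general $k<(s+1)r$, so $(1-r/k)^s\le(s/(s+1))^s\le\frac12$.

Finally, the output of Algorithm 1 contradicts no more reports than $G$ does, and so at most $f$. By definition, it agrees with $G$ on every safe edge. ∎

## F Proof of Theorem 6

Given a graph $\Gamma$, let $H$ consist of disjoint edges $u_i-v_i$, one for each vertex $i$ of $\Gamma$. A member is a binary vector $z$, with $z_i=1$ when $u_i\to v_i$. For each edge $ij$ of $\Gamma$, perform the experiment $\{u_i,u_j\}$ twice. Let the reports be $(z_i,z_j)=(1,0)$ and $(z_i,z_j)=(0,1)$.

*One member.* The number of reports satisfied by $z$ is the size of the cut that $z$ defines in $\Gamma$. Maximizing it is Max-Cut.

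*Three members.* A choice of $q$ members assigns to each vertex $i$ the subset of $\{1,\dots,q\}$ indexing the members with $z_i=1$. All reports are explained exactly when adjacent vertices receive incomparable subsets. The subsets of $\{1,2,3\}$ contain an antichain of size three and can be partitioned into three chains. So three members suffice if and only if $\Gamma$ is $3$-colorable.

*Probability of the reports.* Take a common failure probability, and let failed experiments report uniformly. The probability of the reports is then a known multiple of $\mathbb E\,(1+t)^{\operatorname{cut}(z)}$, where $t$ can be any positive rational. This is a polynomial in $t$ whose degree is the maximum cut size. Evaluating it at $|E(\Gamma)|+1$ points determines that degree.

*Pairwise conflicts.* Write $(i,j)$ for the report $z_i=1,\ z_j=0$. It conflicts only with reports whose first index is $j$ or whose second index is $i$. Two reports with the same first index do not conflict, and neither do two with the same second index. Hence at most three reports conflict pairwise. However, if $\Gamma$ is complete, its vertices must receive distinct subsets, so at least $\log_2|V(\Gamma)|$ members are needed. ∎
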